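# Learning Top-k Retrieval from One Positive Label in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A training example for retrieval usually names one relevant class, so the other relevant classes are hidden among the negatives. Calibrated surrogate losses cope with this when scores are unrestricted, but calibration gives no guarantee for a linear model, even one that ranks every input perfectly. We give a distribution-free learner for the linear case. Suppose each input has at most $k$ relevant classes, a linear model separates them from the rest with margin $\rho$, and one of them is revealed uniformly at random. The learner attains Recall@$k$ at least $1-\epsilon$ from $\exp(O(\epsilon^{-1}\log^4(k/\rho\epsilon)))$ examples, in time linear in the number of classes. This follows from a theorem for general label noise: if a linear model orders the classes by conditional probability, with a Lipschitz form of margin, then in quasi-polynomial time one can learn a single ranking whose recall at every cutoff is within $\epsilon$ of the Bayes recall on the noisiest input, or better. We also prove a quasi-polynomial statistical query lower bound, and show that two sampled positives per input make the problem polynomial.

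## 1 INTRODUCTION

In top-$k$ retrieval, a predictor receives an input $x$ and returns $k$ out of $K$ classes. It is trained on pairs $(x,y)$, where $y$ is one class relevant to $x$, and it errs when its list misses $y$. Reddi et al. (2019) asked for a method for this problem that is both statistically sound and computationally feasible. They proposed convex ordered weighted losses, optimized by Stochastic Negative Mining, and proved calibration and a margin bound.

These two results leave a computational question open. Calibration concerns minimization over all measurable scoring functions. The margin bound applies to restricted models, but its empirical term is not convex. Neither shows how to find a good predictor when a perfect *linear* one exists.

The question already arises for the data used in their experiments, where $y$ is sampled uniformly from a set $S$ of relevant classes. If $S$ were visible, a Perceptron would suffice. With only $y$ visible, the highest-scoring negatives of a good model are the other members of $S$. Their number varies with $x$, and they may outscore $y$ by much more than the margin. General tools for this situation take time exponential in a power of $k$, of the dimension, or of the inverse margin. We show that none of these exponential costs is needed. Our contributions are as follows.

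1. **Ranking under unknown noise.** We learn under any label distribution that a linear model orders correctly with a margin. The link from scores to probabilities is unknown and may change with the input. For fixed accuracy the running time is quasi-polynomial, and its exponent does not grow with the list size (Theorem 1).

2. **Full recall in large output spaces.** For uniformly sampled positives we obtain recall $1-\epsilon$ with a list of exactly $k$ classes. The sample size is independent of $K$ and of the dimension, and the running time is linear in both (Theorem 2).

3. **Lower bound.** Statistical query learners need quasi-polynomial resources at inverse polylogarithmic accuracy, even for uniformly sampled positives (Theorem 3).

4. **The value of a second positive.** With two independent positives per input, a Perceptron-type method runs in polynomial time (Theorem 4).

### 1.1 Related work

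Ordered weighted and top-$k$ surrogates were studied by Usunier et al. (2009), Lapin et al. (2015) and Reddi et al. (2019). Menon et al. (2019) relate the sampling of one positive to Recall@$k$. Long and Servedio (2010) and Yang and Koyejo (2020) show that convex surrogates can fail on linear models. The ranking Perceptrons of Crammer and Singer (2003) use the whole relevant set. Hanneke et al. (2026) study the sample complexity of learning from one of several correct labels.

For $K=2$, our setting is essentially that of halfspaces with Massart noise. Error $\eta+\epsilon$ is achievable in polynomial time, where $\eta$ is the largest noise rate (Diakonikolas et al., 2019; Chandrasekaran et al., 2024). Efficient statistical query algorithms cannot replace $\eta$ by the average noise rate (Nasser and Tiegel, 2022). Theorem 1 gives the corresponding guarantee for all $K$ and $k$. With three or more classes, even random label noise can be hard for statistical queries (Diakonikolas, Ma, Ren and Tzamos, 2025). Recent multiclass algorithms tolerate stronger noise but assume log-concave inputs (Diakonikolas, Kane and Ma, 2026).

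The closest technique is the rational approximation method of Newman (1964) and Beigel et al. (1995). Klivans and Servedio (2008) used it to learn intersections of $t$ halfspaces with margin $\rho$ in time $(t/\rho)^{O(t\log t\log(1/\rho))}$ times the dimension. Each halfspace costs one denominator, so comparing $k$ classes in this way takes time exponential in $k$. Polynomial approximation instead costs time exponential in a power of $1/\rho$ (Shalev-Shwartz et al., 2011). The recent bounds for general intersections of halfspaces are also exponential in a power of the dimension or inverse margin (Patel and Vempala, 2026). We know of no earlier quasi-polynomial algorithm for our problem with growing $k$. The new ingredient is Lemma 2, which controls all $K$ classes with only $O(\epsilon^{-1}\log K)$ denominators.

Our outer loop is the residual-correction scheme of multicalibration (Hébert-Johnson et al., 2018). The lower bound follows the moment-matching approach to statistical queries (Kearns, 1998; Feldman et al., 2015), with a new construction that respects uniform sampling of positives.

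## 2 PRELIMINARIES AND NOTATION

The classes are $[K]=\{1,\dots,K\}$ with $K\ge2$, and $\Delta_K$ is the probability simplex. Examples $(x,y)$ are drawn from an unknown distribution $D$, and $p(x)\in\Delta_K$ is the law of $y$ given $x$. We ignore null sets of inputs. The risk of a predictor $f$ that outputs $k$ classes is $R(f)=\Pr[y\notin f(x)]$. We write $a^\downarrow$ for the vector $a$ sorted in non-increasing order.

The learner knows feature vectors $\Phi_j(x)\in\mathbb R^d$ of norm at most $1$. A linear model $w$ gives class $j$ the score $\langle w,\Phi_j(x)\rangle$. The usual multiclass model has $\Phi_j(x)=e_j\otimes x$. Throughout, $w^*$ is an unknown vector of norm at most $1$, and $v(x)\in[-1,1]^K$ is its score vector. We take $\rho\in(0,1]$ and $\epsilon\in(0,1/2]$, and measure time in arithmetic operations.

**Definition 1.** $D$ is *$\rho$-consistent* if for some $w^*$ and all $x,i,j$,
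$$p_i(x)>p_j(x)\quad\Longrightarrow\quad v_i(x)-v_j(x)\ge\rho\,\big(p_i(x)-p_j(x)\big).\tag{1}$$

This is a quantitative form of the order preservation behind the calibration proofs of Reddi et al. It covers softmax with any input-dependent inverse temperature in $[0,1/\rho]$. It is preserved by input-dependent mixing of such laws, including mixing with uniform noise. It also covers the following model.

**Definition 2.** $D$ is *$(k,\rho)$-separable* if it arises as follows. A pair $(x,S)$ is drawn from an arbitrary distribution such that $1\le|S|\le k$ and $v_i(x)\ge v_j(x)+\rho$ for all $i\in S$ and $j\notin S$. Then $y$ is drawn uniformly from $S$.

The set $S$ may be random given $x$, and neither $S$ nor its size is observed. In this model $1-R(f)$ is the expected Recall@$k$.

**Lemma 1.** A $(k,\rho)$-separable distribution is $\rho$-consistent, and each $p(x)$ has at most $k$ nonzero entries.

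*Proof.* If $p_i(x)>p_j(x)$, some possible set $S$ contains $i$ but not $j$, so $v_i(x)-v_j(x)\ge\rho$. Sets separated by the same score vector are nested, so their union has size at most $k$. ∎

A *ranker* $\pi$ assigns to each $x$ an ordering $\pi_x(1),\dots,\pi_x(K)$ of the classes. Its *rank law* $\nu(\pi)\in\Delta_K$ has entries $\nu_j=\Pr[y=\pi_x(j)]$. The Bayes ranker has rank law $p(x)^\downarrow$ at input $x$. Let $\mathcal P$ be the closed convex hull of the vectors $p(x)^\downarrow$ over all inputs.

## 3 LEARNING A RANKING BY SORTED RESIDUAL BOOSTING

Our main result says that the learned rank law can be brought close to a mixture of Bayes rank laws.

**Theorem 1 (Ranking).** Let $D$ be $\rho$-consistent, and put $\Lambda=\log(K/\rho\epsilon)$. With probability at least $0.99$, Algorithm 1 uses
$$N=\exp\Big(O\big(\Lambda^3\min\{K,\ \epsilon^{-1}\log K\}\big)\Big)$$
examples and time $d\cdot\mathrm{poly}(N)$, and returns a ranker $\pi$ such that $\nu(\pi)$ is within $\ell_1$ distance $\epsilon$ of $\mathcal P$. In particular, for all $\theta\in[0,1]^K$ simultaneously,
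$$\langle\theta,\nu(\pi)\rangle\ \ge\ \inf_x\,\langle\theta,p(x)^\downarrow\rangle-\epsilon .$$

Take $\theta$ to be the indicator of the first $k$ positions. If the conditional Bayes top-$k$ risk never exceeds $\eta$, then the first $k$ classes of $\pi$ have risk at most $\eta+\epsilon$. The algorithm is told neither $k$ nor $\eta$. Other choices of $\theta$ give reciprocal rank and discounted gain.

The algorithm maintains a forecast $q(x)\in\Delta_K$, and $\pi_x$ sorts the classes by decreasing forecast, with ties broken by index. Put $\xi=\epsilon/310$. The *level* of a number $t\in[0,1]$ is $\lfloor\log_{1+\xi}(1+Kt)\rfloor$. The *type* of a forecast $q$ is the sequence of levels of $q^\downarrow$. A *block* is a maximal run of positions with the same level. Each type has at most
$$L=\min\{K,\ 1+\lfloor\log_{1+\xi}(K+1)\rfloor\}$$
blocks. The number of types is at most some $N_0=\exp(O(L\Lambda))$.

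Let $A$ be the least even integer with $2^A\ge4K^2/\xi$, and set
$$\gamma=\frac{\rho\xi}{K^2},\qquad J=\Big\lceil\log_2\frac4\gamma\Big\rceil,\qquad r=2LA(J+1),$$
$$C_0=28K^2\,2^{r(J+1)},\qquad \delta=\frac{\xi^2}{KN_0C_0(K+1)^{r/2}} .$$
Since $A,J=O(\Lambda)$, we have $1/\delta=\exp(O(L\Lambda^3))$. Writing $\tau(x)$ for the type of the current forecast, define
$$\Psi(x)=e_{\tau(x)}\otimes\left(\frac{\big(1,\Phi_{\pi_x(1)}(x),\dots,\Phi_{\pi_x(K)}(x)\big)}{\sqrt{K+1}}\right)^{\otimes r}.$$
This vector has norm at most $1$. It is used only through inner products, each of which takes time $O(Kd+r)$.

> **Algorithm 1: Sorted Residual Boosting**
>
> 1. Start with the uniform forecast.
> 2. Draw $\lceil10^5\delta^{-4}\rceil$ fresh examples. Let $\widehat M$ be the average of the matrices $\big(e_{\pi_x^{-1}(y)}-q(x)^\downarrow\big)\Psi(x)^\top$.
> 3. If $\|\widehat M\|_F\le3\delta/4$, return $\pi$.
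> 4. Define the next forecast at $x$ by adding $(\widehat M\Psi(x))_j$ to the entry of class $\pi_x(j)$, for each $j$, and projecting onto $\Delta_K$. Go to step 2.

When the algorithm stops, the residual $p-q$ is almost uncorrelated, within each type, with every low-degree monomial in the unknown scores. The next lemma turns this into information about order. The *weight* of a polynomial is the sum of the absolute values of its coefficients.

**Lemma 2 (Sorting certificate).** For each type $\tau$ there are a polynomial $Q:\mathbb R^K\to[1,\infty)$ and a map $G:\mathbb R^K\to\mathbb R^K$ with the following properties.

1. $Q$ and all $QG_j$ are polynomials of degree at most $r$ and weight at most $C_0$.
2. For every non-increasing $q\in\Delta_K$ of type $\tau$, and all $v\in[-1,1]^K$ and $p\in\Delta_K$ satisfying (1),
$$\|p-p^\downarrow\|_1\le\langle G(v),\,p-q\rangle+300\xi .$$

The proof is in Appendix A, and Theorem 1 is deduced in Appendix B. The idea is that the classes inside a block never have to be compared one pair at a time. On a block, $q$ is nearly constant and $p$ is ordered like $v$. Hence any variation in $p$ correlates with an increasing function of $v$, and a single denominator normalizes that function for the whole block. One further comparison links each block to the next. The polynomial $Q$ is the product of these denominators.

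Clearing denominators reweights the inputs by $Q$. This is why Theorem 1 refers to the hull $\mathcal P$ and not to the average of $p(x)^\downarrow$.

### 3.1 Large output spaces

For separable distributions, every vector in $\mathcal P$ is supported on the first $k$ positions, so the reweighting costs nothing. We can also remove $K$ from the exponent. A convex ordered weighted loss supplies a shortlist of $O(k/\rho\epsilon)$ classes, and Algorithm 1 reranks it.

**Theorem 2 (Full recall).** Let $D$ be $(k,\rho)$-separable. There is an algorithm that uses
$$N=\exp\Big(O\big(\epsilon^{-1}\log^4(k/\rho\epsilon)\big)\Big)$$
examples and time $Kd\cdot\mathrm{poly}(N)$, and with probability at least $0.9$ returns a predictor $f$ with lists of size $k$ and $R(f)\le\epsilon$.

The proof is in Appendix C.

## 4 THE COST OF OBSERVING ONE POSITIVE

A statistical query is a function $\varphi(x,y)\in[-1,1]$. The answer may be any number within a given tolerance of $\mathbb E_D\varphi$. The following bound, proved in Appendix D, puts no restriction on the form of the predictor.

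**Theorem 3 (Lower bound).** Let $m\ge10$ be even, $k=m\lceil\sqrt m\rceil$, $K=k+1$ and $n\ge m^{2K}$. Put
$$d=Kn^2,\qquad\rho=n^{-2},\qquad\epsilon=\frac1{2m^2K^2},\qquad\beta=n^{-(m-2)/8}.$$
Consider a randomized learner that makes at most $1/(4\beta)-1$ statistical queries of tolerance $\beta$. There are a $(k,\rho)$-separable multiclass distribution and valid answers for which, with probability at least $1/2$, the learner's predictor has risk greater than $\epsilon$.

Here $\epsilon=\Theta(m^{-5})$ and $\rho\ge1/d$. For fixed $m$, the cost is $d^{\Omega(\epsilon^{-1/5})}$. For $n=m^{2K}$, both $k$ and $1/\epsilon$ are polylogarithmic in $d$, and the cost is $\exp(\tilde\Omega(\log^{5/3}d))$, where the tilde hides powers of $\log\log d$.

Algorithm 1 becomes a statistical query algorithm if each of the at most $KN_0(Kd+1)^r$ entries of $\widehat M$ is obtained by a query. On these last instances its cost is then $\exp(O(\log^4d))$. So in this regime the statistical query complexity is quasi-polynomial from both sides.

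The lower bound depends on seeing only one positive.

**Theorem 4 (Two positives).** In the model of Definition 2, suppose each example carries two independent uniform draws from $S$. Then a linear top-$k$ predictor with expected risk at most $\epsilon$ can be learned from $\lceil4k^2\rho^{-2}\epsilon^{-4}\rceil$ examples, in time $O(Kd)$ per example.

The proof is in Appendix C. The second draw lets the learner cancel the false negatives in expectation.

## 5 DISCUSSION

Linear top-$k$ retrieval can be learned from one uniformly sampled positive in quasi-polynomial time, with no assumption on the input distribution and no enlargement of the list. The same algorithm handles general order-consistent noise and all position-weighted metrics.

These are results about computational complexity, and we do not claim that Algorithm 1 is practical. Its output is not a linear model, and its cost is exponential in $1/\epsilon$ when $K$ is large. Theorem 3 applies to statistical query algorithms, and its exponent does not match the upper bound. It also leaves open whether Theorem 2 can be made polynomial for each fixed $\epsilon$. Another open question is whether the dependence on $1/\epsilon$ in Theorem 2 can be made quasi-polynomial.

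## Appendix

**Appendix notation.** We write $\operatorname{osc}_B a=\max_{j\in B}a_j-\min_{j\in B}a_j$ and $t_+=\max\{t,0\}$. Two numbers $t,t'$ of the same level satisfy $|t-t'|\le\xi(\min\{t,t'\}+1/K)$. Hence non-increasing forecasts $q,q'$ of the same type satisfy
$$\sum_B|B|\operatorname{osc}_Bq\le2\xi,\qquad\|q-q'\|_1\le2\xi,\tag{2}$$
where the sum is over blocks.

## A Proof of Lemma 2

We use two auxiliary lemmas.

**Lemma 3.** Let $H,p\in\mathbb R^n$ satisfy $\sum_iH_i=0$, and suppose $p_i>p_j$ implies $H_i\ge H_j$. Then for any median $\bar p$ of the entries of $p$,
$$\langle H,p\rangle\ge\frac{\|H\|_1}{2n}\sum_i|p_i-\bar p|.$$

*Proof.* Let $F(s)$ be the sum of the $s$ largest entries of $H$. This function is concave, vanishes at $0$ and $n$, and has maximum $\|H\|_1/2$. Therefore $F(s)\ge\|H\|_1\min\{s,n-s\}/(2n)$.

Let $s(t)$ be the size of $\{i:p_i>t\}$. By the ordering assumption, the sum of $H$ over this set is $F(s(t))$. Since $H$ sums to zero, $\langle H,p\rangle=\int F(s(t))\,dt$. Finally, $\int\min\{s(t),n-s(t)\}\,dt=\sum_i|p_i-\bar p|$. ∎

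**Lemma 4.** Let $\mathcal R(Z)=\prod_{l=1}^J\dfrac{2Z+2^{Al}}{Z+2^{Al}}$. For $1\le Z\le2^{AJ}$,
$$\tfrac14Z^{1/A}\le\mathcal R(Z)\le3Z^{1/A}.$$

*Proof.* Choose $s\in\{0,\dots,J\}$ with $2^{As}\le Z<2^{A(s+1)}$, and recall that $A\ge2$.

For $l\le s$, the $l$-th factor is $2(1-a_l)$ with $0\le a_l\le\min\{\frac14,\frac12 4^{l-s}\}$. The $a_l$ sum to at most $\frac14+\frac16$, so these factors have product in $[2^{s-1},2^s]$.

For $l>s$, the factor lies between $1$ and $1+\min\{\frac12,4^{s+1-l}\}$. These factors have product between $1$ and $\frac32e^{1/3}<3$. The claim follows from $2^s\le Z^{1/A}<2^{s+1}$. ∎

*Proof of Lemma 2.* Put $u=v/\gamma$. Call the first position of each block its *leader*.

**Step 1: variation inside a block.** Let $B$ be a block with leader $b$. Form a list $\widehat B$ of length $2|B|$ from the positions of $B$ and $|B|$ extra copies of $b$. In this step, vectors and inner products are indexed by $\widehat B$. The extra copies make $p_b$ a median of $p$. Define
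$$h_i=\sum_{j\in\widehat B}(u_i-u_j)^{A-1},\qquad Z=1+\sum_{i,j\in\widehat B}(u_i-u_j)^A,\qquad H^B=\frac{\mathcal R(Z)}Z\,h .$$
Since $A-1$ is odd, $h$ sums to zero and $h_i$ is an increasing function of $u_i$. By (1), Lemma 3 applies to $H^B$ and $p$. Lemma 4 also applies, because
$$Z\le1+4K^2(2/\gamma)^A\le(4/\gamma)^A\le2^{AJ}.$$

Hölder's inequality gives $\|h\|_1\le(4K^2)^{1/A}Z^{1-1/A}\le2Z^{1-1/A}$. Thus $\|H^B\|_1\le6$, and since $H^B$ sums to zero,
$$\langle H^B,q\rangle\le3\operatorname{osc}_Bq.\tag{3}$$

For a lower bound on $\|h\|_1$, note that
$$Z-1=2\langle h,u\rangle\le\|h\|_1\operatorname{osc}_Bu\le\|h\|_1Z^{1/A}.$$
Suppose $\operatorname{osc}_Bv\ge\gamma$. Then $Z\ge3$, so $\|h\|_1\ge\frac23Z^{1-1/A}$ and $\|H^B\|_1\ge\frac16$. Lemma 3 now gives
$$\sum_{j\in B}|p_j-p_b|\le24|B|\,\langle H^B,p\rangle .$$
Suppose instead that $\operatorname{osc}_Bv<\gamma$. Then the left side is at most $|B|\gamma/\rho$ by (1), and the right side is nonnegative by Lemma 3.

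Let $\tilde p\in\mathbb R^K$ be constant on each block, with the value that $p$ takes at its leader. Summing over blocks and using (2), (3) and $K\gamma/\rho\le\xi$, we obtain
$$\|p-\tilde p\|_1\le\sum_B24|B|\,\langle H^B,p-q\rangle+145\xi.\tag{4}$$

**Step 2: order between blocks.** Let $b<b'$ be consecutive leaders and put $t=u_{b'}-u_b$, so that $|t|<2^J$. Following Newman's construction, define
$$P(t)=\prod_{l=0}^J(t+2^l),\qquad c_b=\frac{P(t)^A}{P(t)^A+P(-t)^A}\in[0,1].$$
If $t\ge0$, then $c_b\ge\frac12$. If $t\le-1$, every factor of $|P(t)/P(-t)|$ is at most $1$, and the factor with $2^l\le|t|<2^{l+1}$ is at most $\frac13$. In that case $c_b\le3^{-A}\le\xi/K^2$.

Let $g_b=p_{b'}-p_b$. If $g_b>0$, then $t>0$ by (1), so $g_b\le2c_bg_b$. If $g_b<0$, then $t<0$. In this case either $t\le-1$, or $|g_b|\le\gamma/\rho=\xi/K^2$ by (1). Both possibilities give $c_bg_b\ge-\xi/K^2$. Using $q_{b'}\le q_b$, we have in all cases
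$$(g_b)_+\le2c_bg_b+\frac{2\xi}{K^2}\le2c_b\big((p-q)_{b'}-(p-q)_b\big)+\frac{2\xi}{K^2}.\tag{5}$$

**Step 3: combining the bounds.** Let $\hat p_j=\min_{i\le j}\tilde p_i$. This vector is non-increasing, and $\|\tilde p-\hat p\|_1\le K\sum_b(g_b)_+$. Sorting does not increase $\ell_1$ distances, so $\|p^\downarrow-\hat p\|_1\le\|p-\hat p\|_1$. With (4) and (5), this gives
$$\|p-p^\downarrow\|_1\le2\|p-\hat p\|_1\le\langle G(v),p-q\rangle+294\xi,$$
where $G(v)$ is defined by
$$\langle G(v),a\rangle=\sum_B48|B|\,\langle H^B,a\rangle+4K\sum_bc_b\,(a_{b'}-a_b)\qquad(a\in\mathbb R^K).$$
The map $G$ depends on $q$ only through its type.

**Step 4: the common denominator.** Each block contributes the denominator $Z\prod_{l=1}^J(Z+2^{Al})$. Each pair of consecutive leaders contributes $P(t)^A+P(-t)^A$. There are fewer than $2L$ such polynomials, and each is at least $1$ everywhere. Let $Q$ be their product.

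Each denominator and each corresponding numerator has degree at most $A(J+1)$ in $v$. The weight of $Z$ and the total weight of the $h_i$ are each at most $2^{AJ}$. Each factor of $P(\pm t)$ has weight at most $\frac32 2^J$. Since weight is submultiplicative, each denominator has weight at most $2^{A(J+1)^2}$, and so do its numerators taken together.

The multipliers $48|B|$ and $4K$ sum to at most $48K+4K^2\le28K^2$. Hence $Q$ and all $QG_j$ have degree at most $r$ and weight at most $C_0$. ∎

## B Proof of Theorem 1

In each round we index $p(x)$, $q(x)$ and $v(x)$ by position under the current ranker. Thus $q(x)$ is non-increasing, and $\nu(\pi)=\mathbb E\,p(x)$. Condition (1) is unaffected by this reindexing.

**Termination.** Given the earlier rounds, $\widehat M$ has mean $M=\mathbb E[(p-q)\Psi^\top]$. Each matrix in the average has squared Frobenius norm at most $2$. By Markov's inequality,
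$$\Pr\big[\|\widehat M-M\|_F>\delta/4\big]\le32\cdot10^{-5}\delta^2 .$$
So with probability at least $0.99$, the error is at most $\delta/4$ in each of the first $7/\delta^2$ rounds. Assume this event.

The potential $\mathbb E\|p-q\|_2^2$ does not depend on the indexing and starts at a value of at most $1$. Projection onto $\Delta_K$ cannot increase it, and $\|\widehat M\Psi\|_2\le\|\widehat M\|_F$. An update therefore lowers the potential by at least
$$2\langle\widehat M,M\rangle-\|\widehat M\|_F^2=\|M\|_F^2-\|\widehat M-M\|_F^2\ge\frac{\delta^2}4-\frac{\delta^2}{16}\ge\frac{\delta^2}6 .$$
Hence the algorithm stops after at most $6/\delta^2$ updates, and at that point $\|M\|_F\le\delta$.

It uses $O(\delta^{-6})$ examples. A forecast is evaluated by replaying the updates, using inner products with the stored examples. This gives the stated sample size and running time.

**Small correlations.** Fix a type $\tau$, and let $\mathbb I_\tau$ be the indicator of $\tau(x)=\tau$. Any monomial in $v(x)$ of degree at most $r$, multiplied by $\mathbb I_\tau$, has the form $\langle\omega,\Psi(x)\rangle$ with $\|\omega\|\le(K+1)^{r/2}$. Indeed, $\omega$ is $(K+1)^{r/2}$ times a tensor product of $e_\tau$, copies of $w^*$ placed in the appropriate positions, and copies of the constant coordinate.

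Therefore every polynomial $F$ of degree at most $r$ and weight at most $C_0$ satisfies
$$\big|\mathbb E[\mathbb I_\tau F(v)(p_j-q_j)]\big|\le C_0(K+1)^{r/2}\delta=\frac{\xi^2}{KN_0}\qquad(j\in[K]).\tag{6}$$

**Forecasts lie near $\mathcal P$.** Call a type *common* if it has probability at least $\xi/N_0$. Fix a common type $\tau$, and take $Q$ and $G$ from Lemma 2. Let $\mu$ be the input distribution reweighted in proportion to $\mathbb I_\tau Q(v)$. Since $Q\ge1$, the normalizing constant is at least $\xi/N_0$.

Apply (6) with $F=Q$ and with $F=QG_j$, and sum over $j$. This gives
$$\|\mathbb E_\mu(p-q)\|_1\le\xi,\qquad\mathbb E_\mu\langle G(v),p-q\rangle\le\xi .$$
By Lemma 2, $\mathbb E_\mu\|p-p^\downarrow\|_1\le301\xi$. For every input $x$ of type $\tau$, inequality (2) gives $\|q(x)-\mathbb E_\mu q\|_1\le2\xi$. Hence
$$\|q(x)-\mathbb E_\mu p^\downarrow\|_1\le304\xi,\qquad\text{where }\mathbb E_\mu p^\downarrow\in\mathcal P .$$
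This holds for all inputs of type $\tau$, including those to which $\mu$ gives little weight.

The remaining types have total probability at most $\xi$, and $\Delta_K$ has $\ell_1$ diameter $2$. Distance to $\mathcal P$ is a convex function, so $\mathbb E\,q$ is within $306\xi$ of $\mathcal P$.

Finally, summing (6) with $F=1$ over types and positions gives $\|\nu(\pi)-\mathbb E\,q\|_1\le\xi$. So $\nu(\pi)$ is within $307\xi\le\epsilon$ of $\mathcal P$. ∎

## C Proofs of Theorems 2 and 4

*Proof of Theorem 2.* Let $K'=\lceil600k/\rho\epsilon\rceil$. If $K\le K'$, take the shortlist $T(x)=[K]$. Otherwise, let $\ell(w;x,y)$ be the average of the $K'$ largest numbers among
$$\big(1-\langle w,\Phi_y(x)-\Phi_j(x)\rangle/\rho\big)_+,\qquad j\ne y .$$
This is a pairwise ordered weighted loss in the sense of Reddi et al. It is a maximum of averages of convex $(2/\rho)$-Lipschitz functions, so it is convex and $(2/\rho)$-Lipschitz in $w$. It is at least $1$ whenever $y$ is outside the top $K'$ classes of $w$.

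At $w^*$, only members of $S$ contribute, and each contributes at most $3/\rho$. Hence $\ell(w^*;x,y)\le3k/(\rho K')\le\epsilon/200$. Projected stochastic gradient descent on the unit ball, run for $O(\rho^{-2}\epsilon^{-2})$ steps, therefore finds a model of expected loss at most $\epsilon/100$. Let $T(x)$ be its top $K'$ classes. By Markov's inequality, with probability at least $0.98$ we have $\Pr[y\notin T(x)]\le\epsilon/2$.

Now condition $D$ on $y\in T(x)$, and relabel the classes by their positions in the shortlist. Given $(x,S)$ and this event, $y$ is uniform on $S\cap T(x)$. So the new distribution is $(k,\rho)$-separable with at most $K'$ classes. We sample from it by rejection, and each example is accepted with probability at least $1/2$.

Apply Theorem 1 to this distribution with accuracy $\epsilon/2$, and output the first $k$ classes. By Lemma 1, every vector in $\mathcal P$ vanishes beyond position $k$. So the conditional risk is at most $\epsilon/2$, and the total risk is at most $\epsilon$. Each gradient step and each shortlist takes time $O(Kd)$, which gives the stated bounds. ∎

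*Proof of Theorem 4.* Let $y,y'$ be the two positives, and let $T$ be the top $k$ classes of the current model $w$. Define
$$g=\begin{cases}\sum_{j\in T}(\Phi_j-\Phi_y)&\text{if }y\notin T\text{ and }y'=y,\\ \Phi_y-\Phi_{y'}&\text{if }y\notin T\text{ and }y'\in T,\\ 0&\text{otherwise.}\end{cases}$$
Then $\|g\|\le2k$, and
$$\mathbb E[g\mid x,S]=\frac1{|S|^2}\sum_{i\in S\setminus T}\ \sum_{j\in T\setminus S}(\Phi_j-\Phi_i).$$
Each summand has inner product at least $0$ with $w$ and at most $-\rho$ with $w^*$. Also $|T\setminus S|\ge|S\setminus T|$. Writing $R(w)$ for the risk of the top-$k$ predictor of $w$, Jensen's inequality gives
$$\mathbb E\langle g,w-w^*\rangle\ge\rho\,\mathbb E\big[(|S\setminus T|/|S|)^2\big]\ge\rho\,R(w)^2 .$$

Start from $w_1=0$ and set $w_{t+1}=w_t-g_t/(2k\sqrt n)$ for $n$ steps. Expanding $\|w_{t+1}-w^*\|^2$ and summing gives $\sum_t\langle g_t,w_t-w^*\rangle\le2k\sqrt n$. A uniformly random iterate therefore satisfies $\mathbb E\,R(w)^2\le2k/(\rho\sqrt n)$. This is at most $\epsilon^2$ for the stated sample size. ∎

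## D Proof of Theorem 3

We construct a separable distribution on a Boolean cube in which the label is uncorrelated with every nonconstant low-degree character. We then hide the cube among $n$ coordinates. Expectations over $z$ are uniform.

**One gadget.** For $z\in\{\pm1\}^m$, let $t=\sum_iz_i$ and
$$a(z)=1-(-1)^{t/2}\,(1-t^2/m^2).$$
If $t=0$, then $a=0$. Otherwise $4/m^2\le a\le2$. The function $(-1)^{t/2}$ equals $\prod_iz_i$ up to a fixed sign, and $t^2$ has degree $2$. So $a-1$ has no Fourier coefficients of degree below $m-2$.

Also $\Pr[t=0]=\binom m{m/2}2^{-m}\ge1/\sqrt{2m}$.

**The distribution.** Give each class $j\le k$ its own $m$ bits, with sum $t_j$ and gadget value $a_j$. Call $j$ *up* if $t_j\ne0$, and let $I_j$ be the indicator of this event. Class $K$ is always up, and we set $a_K=I_K=1$.

Divide the first $k$ classes into $m$ groups of size $\lceil\sqrt m\rceil$. A group is entirely up with probability $\kappa\le e^{-1/\sqrt2}<1/2$. Let $E_g=1$ if group $g$ is entirely up, and $E_g=-\kappa/(1-\kappa)$ otherwise. The $E_g$ are independent, have mean zero and lie in $[-1,1]$. Hence $b=1-\prod_gE_g$ is nonnegative, and it vanishes when all classes are up.

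Put $c_y=1+m^2(K-y)$ and $\lambda=1/\sum_yc_y$. Then $\lambda\ge1/(m^2K^2)=2\epsilon$. Define
$$F(z,y)=\lambda\Big(c_y\prod_ja_j\ -\ I_y\prod_{j\ne y}a_j\ +\ I_y\,b\Big).\tag{7}$$
There are two cases.

- If all classes are up, then $F=\lambda(c_y-1/a_y)\prod_ja_j$. Since $0<1/a_y\le m^2/4$, this is strictly decreasing in $y$ and vanishes at $y=K$. So $F(z,\cdot)$ is a nonnegative combination of uniform laws on the prefixes $[j]$ with $j\le k$.
- If some class is not up, the first two terms of (7) vanish. So $F(z,\cdot)$ is a nonnegative multiple of the uniform law on the up classes, of which there are at most $k$.

In both cases $F\ge0$.

**Low-degree coefficients.** Let $\chi_U$ be a character with $|U|<m-2$. Factoring over gadgets gives
$$\mathbb E\Big[\chi_U\prod_ja_j\Big]=\mathbb E\chi_U,\qquad\mathbb E\Big[\chi_UI_y\prod_{j\ne y}a_j\Big]=\mathbb E[\chi_UI_y]. $$
The function $\chi_UI_y$ depends on fewer than $m$ groups, so also $\mathbb E[\chi_UI_yb]=\mathbb E[\chi_UI_y]$. The last two terms of (7) therefore cancel, leaving
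$$\widehat F(U,y):=\mathbb E[\chi_UF(z,y)]=\lambda c_y\,\mathbb I(U=\emptyset).\tag{8}$$
In particular, $F$ is a probability density with label marginal $q_y=\lambda c_y$. Since $F\ge0$, we have $|\widehat F(U,y)|\le q_y$ for all $U$.

**Separability.** Define scores $s_j=m^{2(K-j)}(t_j^2-1)$ for $j\le k$, and $s_K=0$. For an up class $j\le k$, we have $3\le t_j^2-1<m^2$. Thus the up classes have nonnegative scores that decrease with the index, with gaps of at least $1$. The other classes have scores at most $-1$. Every set in the two cases above is therefore separated with margin $1$.

Choose a uniformly random injection $\sigma:[km]\to[n]$. Let $D_\sigma$ place the $km$ bits at these coordinates of an input $x\in\{\pm1\}^n$, and fill the other coordinates with independent uniform bits. Use the features $\Phi_j(x)=e_j\otimes xx^\top/n$, which have norm $1$ and dimension $Kn^2$.

If $u_j$ is the indicator vector of the coordinates assigned to class $j$, then
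$$t_j^2-1=\big\langle n\,u_ju_j^\top-\mathrm{Id},\ xx^\top/n\big\rangle,$$
and the first matrix has Frobenius norm at most $2nm$. The scores $s$ therefore come from a linear model of norm at most $4nm^{2k+1}\le n^2$. Dividing by $n^2$ shows that $D_\sigma$ is $(k,n^{-2})$-separable.

**Queries.** Let $D_0$ have $x$ uniform and $y\sim q$ independent of $x$. For a query $\varphi$, equation (8) gives
$$\mathbb E_{D_\sigma}\varphi-\mathbb E_{D_0}\varphi=\sum_y\sum_{|U|\ge m-2}\widehat F(U,y)\,\widehat\varphi(\sigma(U),y).$$
The set $\sigma(U)$ is uniform among sets of its size. By Parseval's identity, $\mathbb E_\sigma|\widehat\varphi(\sigma(U),y)|\le\binom n{|U|}^{-1/2}$. Since $ekm\le n^{1/4}$,
$$\mathbb E_\sigma\big|\mathbb E_{D_\sigma}\varphi-\mathbb E_{D_0}\varphi\big|\le\sum_{j=m-2}^{km}\binom{km}j\binom nj^{-1/2}\le\sum_{j\ge m-2}\Big(\frac{ekm}{\sqrt n}\Big)^j\le2\beta^2 .$$
So for a fixed query, the two expectations differ by more than $\beta$ with probability at most $2\beta$.

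Fix the learner's randomness and answer every query by its expectation under $D_0$. The queries and the output predictor are then independent of $\sigma$. Count the predictor's loss as one more query. By a union bound, with probability at least $1/2$ over $\sigma$, all the answers are valid for $D_\sigma$, and the predictor's risks under $D_\sigma$ and $D_0$ differ by at most $\beta$.

A list of size $k=K-1$ omits one class, so its risk under $D_0$ is at least $\min_yq_y=\lambda$. Its risk under $D_\sigma$ is then at least $\lambda-\beta>\epsilon$, because $\beta\le1/n<\epsilon$. Averaging over the learner's randomness yields one $\sigma$ on which it fails with probability at least $1/2$. ∎
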